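# Sharp Rates for a Nearly Reflecting Self-Adaptive Step in Split Feasibility with Multiple Smooth Output Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The self-adaptive step size for split feasibility contains a factor $\rho_k\in(0,4)$, which is usually kept away from $4$. We show that letting it approach $4$ can improve the order of convergence. We give an explicit step, free of operator norms, for which the inertial viscosity projection algorithm converges strongly under standard conditions on the inertia and on the nonincreasing viscosity weights $t_k$. Suppose that the output sets are smooth, some solution is interior to the input set, and a Hölder error bound of order $p\ge2$ holds together with a condition on multipliers. Then the distance to the solution set is $O(k^{-2/(3p-4)}+t_{\lceil k/2\rceil}^{2/(3p-2)})$. The multiplier condition is automatic when there is at most one normalized multiplier. In this class, no constant factor guarantees better exponents than $1/(2p-2)$ and $1/(2p-1)$, and no choice of factors in $[\underline\rho,4]$ with $\underline\rho>2$ improves ours.

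**Key words:** *split feasibility problem with multiple output sets, self-adaptive step size, reflection, viscosity method, Hölder error bound*

**Mathematics Subject Classification:** *47J25, 65K10, 90C25*

## 1 Introduction

Let $H,H_1,\dots,H_N$ be real Hilbert spaces and let $A_i:H\to H_i$ be bounded linear operators. Given closed convex sets $C\subset H$ and $Q_i\subsetneq H_i$, the *split feasibility problem with multiple output sets* [16] asks for a point of

$$\Gamma:=C\cap\Gamma_0,\qquad \Gamma_0:=\bigcap_{i=1}^N A_i^{-1}(Q_i).\tag{1.1}$$

We assume that $\Gamma\ne\emptyset$. The case $N=1$ is the problem of Censor and Elfving [6]. Put

$$f(x)=\sum_{i=1}^N d(A_ix,Q_i),\qquad g(x)=\frac12\sum_{i=1}^N d(A_ix,Q_i)^2.$$

Byrne's CQ algorithm [5] is the projected gradient method for $g$. To avoid operator norms, López et al. [13] used a step of Polyak's type [15], which at a point $z^k$ is

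$$\tau_k=\frac{\rho_k\,g(z^k)}{\|\nabla g(z^k)\|^2},\qquad \rho_k\in(0,4).\tag{1.2}$$

Dang, Hou and Liu [7] combined this step with inertia and viscosity. With outer relaxation parameter $1$, their method is

$$\begin{cases}z^k=x^k+\theta_k(x^k-x^{k-1}),\\ x^{k+1}=t_kh_k(z^k)+(1-t_k)P_C\big(z^k-\tau_k\nabla g(z^k)\big),\end{cases}\tag{1.3}$$

where the mappings $h_k$ are nearly contractive. They conclude from an experiment [7, Table 1] that $\rho_k$ should be close to $4$ but different from it. The usual analysis suggests otherwise. It guarantees a decrease of $\rho_k(4-\rho_k)g^2/\|\nabla g\|^2$ in the squared distance to a solution, which is largest at $\rho_k=2$ and vanishes at $4$. We therefore ask: *can letting $\rho_k$ approach $4$ improve the order of convergence, and by how much?*

CQ algorithms converge linearly under bounded linear regularity [19]. Tangent sets typically satisfy only a Hölder bound $d(x,\Gamma_0)^p\le Kf(x)$. The rate that follows from such a bound by the argument of Borwein, Li and Tam [3] is $O(k^{-1/(2p-2)})$. Related estimates appear in [18] for a self-adaptive splitting method, in [10] for Polyak's step, and in [1] for Halpern iterations.

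We obtain a better exponent with the step

$$\tau(x)=\frac{4g(x)}{\|\nabla g(x)\|^2+g(x)^{3/2}},\tag{1.4}$$

where $\tau(x)=0$ if $g(x)=0$. This is (1.2) with $\rho_k=4/(1+g^{3/2}/\|\nabla g\|^2)$. It uses no earlier iterates and no knowledge of $\|A_i\|$ or $p$. Our results are as follows.

(i) With the step (1.4), the viscosity scheme (1.3) converges strongly on every consistent problem, under the parameter conditions of Algorithm 3.1 (Theorem 3.3).

(ii) Suppose that the $Q_i$ are smooth, $\Gamma_0$ meets the interior of $C$, and the Hölder bound and its multiplier version hold with $p\ge2$. These are assumptions (A1)–(A4) below. Then (Theorem 3.7)

$$d(x^k,\Gamma)=O\Big(k^{-\frac{2}{3p-4}}+t_{\lceil k/2\rceil}^{\frac{2}{3p-2}}\Big).$$

(iii) On an example satisfying these assumptions, every constant $\rho\in(0,4)$ has trajectories with error at least of order $k^{-1/(2p-2)}+t_k^{1/(2p-1)}$. On the same example, no factors in $[\underline\rho,4]$ with $\underline\rho>2$ improve the exponents in (ii) (Theorem 5.2).

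For $p=2$, the worst-case order thus improves from $k^{-1/2}$ to $k^{-1}$ without viscosity, and from $k^{-1/3}$ to $k^{-1/2}$ when $t_k$ is of order $1/k$.

The reason is geometric. At $\rho_k=4$ the gradient step is a reflection, and it moves away from nearby points in the gap between the tangent sets. At distance $r$ from $\Gamma$, the oscillation across the gap therefore grows from about $r^p$ to about $r^{p/2}$. Progress along the gap is proportional to this amplitude. The term $g^{3/2}$ damps larger oscillations.

The use of reflections goes back to Motzkin and Schoenberg [14]. For alternating projections, relaxation close to reflection is known to improve the linear rate at small positive angles [9]. Two other forms of acceleration apply when there is no viscosity. Restarted momentum methods [17] give the order $k^{-1/(p-1)}$, which equals ours for $p=2$ and is better for $p>2$. Interlacing short steps with Polyak steps converges almost linearly under quartic growth [8], but that analysis needs higher derivatives, which $g$ generally lacks. Our results concern what the factor $\rho_k$ alone can achieve.

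Section 2 gives the assumptions and tools. Section 3 proves convergence and the rate. Section 4 verifies the assumptions for classes of problems, and Section 5 contains the lower bounds.

## 2 Preliminaries

We write $a\lesssim b$ if $a\le Kb$, and $a\asymp b$ if also $b\lesssim a$. The constant may depend on the problem and on the bounded set, neighborhood or run being considered. It never depends on the current point, the iteration index, or the parameter $\omega$ used below.

The signed distance $\delta_i(y)=d(y,Q_i)-d(y,H_i\setminus Q_i)$ is convex, $1$-Lipschitz, and differentiable outside $Q_i$. Put $c_i=\delta_i\circ A_i$. Then

$$f=\sum_i c_i^+\asymp\sqrt g,\qquad \nabla g=\sum_{i:\,c_i>0}c_i\nabla c_i .$$

The set of normalized Fritz John multipliers is the convex set

$$\mathcal M=\Big\{\mu\in\mathbb R^N_+:\ \sum_i\mu_i=1,\quad \sum_i\mu_ic_i\ge0\text{ on }H\Big\}.$$

Our rate estimate uses the following assumptions, for a fixed $p\ge2$.

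**(A1)** Each $\delta_i$ has a Lipschitz gradient near every boundary point of $Q_i$.

**(A2)** $\Gamma_0\cap\operatorname{int}C\neq\emptyset$.

**(A3)** $d(x,\Gamma_0)^p\lesssim f(x)$ on bounded sets.

**(A4)** Near each point of $\Gamma$, $\ d(x,\Gamma_0)^p\lesssim\sum_i\mu_ic_i(x)+g(x)$ uniformly in $\mu\in\mathcal M$.

Condition (A1) holds for half-spaces, balls, and finite-dimensional convex sets with nonempty interior and $C^2$ boundary. Condition (A2) holds if $C=H$, and a smooth input set can always be treated as one more output set. In finite dimensions, (A3) holds for some $p$ if the $Q_i$ are defined by convex polynomial inequalities [4]. Section 4 discusses (A4).

**Lemma 2.1** ([11])**.** *Let $\phi_k,l_k\ge0$ and $v_k\in(0,1)$ satisfy*

$$\phi_{k+1}\le(1-v_k)\phi_k+v_ku_k,\qquad \phi_{k+1}\le\phi_k-l_k+o(1),\qquad \sum_k v_k=\infty .$$

*If $\limsup_j u_{k_j}\le0$ along every subsequence with $l_{k_j}\to0$, then $\phi_k\to0$.*

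**Lemma 2.2** ([2])**.** *Under (A2), $d(x,\Gamma)\lesssim d(x,\Gamma_0)+d(x,C)$ on bounded sets.*

The next lemma combines Farkas' lemma with Hoffman's bound [12], applied in the span of the $a_i$.

**Lemma 2.3.** *Given $a_1,\dots,a_n\in H$, there is $K$ with the following property. If $\sum\mu_i\beta_i\ge0$ for all $\mu\in\mathbb R^n_+$ with $\sum\mu_ia_i=0$, then some $y$ satisfies $\langle a_i,y\rangle\le\beta_i$ for all $i$ and $\|y\|\le K\max_i|\beta_i|$.*

**Lemma 2.4.** *Let $c$ be convex with an $L$-Lipschitz gradient near $x^*$. For $x,z$ sufficiently near $x^*$,*

$$\frac{\|\nabla c(x)-\nabla c(z)\|^2}{2L}\le c(z)-c(x)-\langle\nabla c(x),z-x\rangle\le\frac L2\|z-x\|^2 .$$

The right inequality is the descent lemma. For the left one, compare the affine minorant at $x$ with the quadratic majorant at $z$, both evaluated at $z+(\nabla c(x)-\nabla c(z))/L$.

## 3 The Nearly Reflecting Algorithm and Its Convergence

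With $\tau$ given by (1.4), define $Rx=x-\tau(x)\nabla g(x)$ and $S=P_CR$.

**Algorithm 3.1.** Choose $x^0,x^1\in H$ and set

$$z^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=t_kh_k(z^k)+(1-t_k)Sz^k .$$

In the *plain case*, $t_k=\theta_k=0$ for all $k$. In the *viscosity case*, $h$ is a contraction, $x^*=P_\Gamma h(x^*)$, and:

- $t_k\in(0,1)$ is nonincreasing, $t_k\to0$ and $\sum t_k=\infty$;
- $\theta_k\ge0$ and $\theta_k\|x^k-x^{k-1}\|=o(t_k)$;
- $h_k(x^*)\to h(x^*)$ and $\|h_k(x)-h_k(y)\|\le\zeta\|x-y\|+\varepsilon_k$ for all $x,y$, where $0\le\zeta<1$ and $\varepsilon_k\to0$.

At a point $x$ we use the notation

$$s_i=\tau c_i^+,\qquad s=\sum_is_i=\tau f,\qquad \sigma=\sqrt{\tau g},\qquad E=\tau^2g^{3/2},$$

$$\ell_i(w)=c_i(x)+\langle\nabla c_i(x),w-x\rangle,\qquad D(x,z)=\|x-z\|^2-\|Sx-z\|^2 .$$

Terms with $s_i=0$ are omitted from sums. Thus $Rx=x-\sum s_i\nabla c_i(x)$.

**Lemma 3.2.** *For $x,w\in H$ and $z\in\Gamma$,*

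$$\|x-Rx\|^2+E=4\sigma^2,\tag{3.1}$$

$$\|Rx-w\|^2=\|x-w\|^2+2\sum_is_i\ell_i(w)-E,\tag{3.2}$$

$$D(x,z)\ge E+\|Rx-Sx\|^2+2\sum_is_i|\ell_i(z)|.\tag{3.3}$$

*On bounded sets,*

$$f\lesssim\sigma\lesssim s,\qquad E\asymp s\sigma^2 .\tag{3.4}$$

*Proof.* By (1.4), $\tau^2\|\nabla g\|^2+\tau^2g^{3/2}=4\tau g$, which is (3.1). Since $4\tau g=2\sum s_ic_i(x)$, expanding $\|Rx-w\|^2$ gives (3.2). Convexity gives $\ell_i(z)\le c_i(z)\le0$. Hence (3.3) follows from (3.2) and the projection inequality $\|Sx-z\|^2\le\|Rx-z\|^2-\|Rx-Sx\|^2$.

If $g(x)=0$, all quantities in (3.4) vanish. Otherwise $\|\nabla g\|^2\le2g\sum\|A_i\|^2$ shows that $\tau\gtrsim1$ on bounded sets. Now use $\sigma\asymp\sqrt\tau f$, $s=\tau f$ and $E=\tau\sqrt g\,\sigma^2$. □

The convergence argument in [7] needs $\rho_k(4-\rho_k)$ to stay away from zero. We adapt it to (1.4).

**Theorem 3.3.** *In the viscosity case, $x^k$ and $z^k$ converge strongly to $x^*=P_\Gamma h(x^*)$. In the plain case, under (A2) and (A3), they converge strongly to some $x^*\in\Gamma$. In both cases there is $B>0$ such that*

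$$\|z^{k+1}-Sz^k\|\le Bt_k .\tag{3.5}$$

*Proof.* In the viscosity case, put $r_k=\|z^k-x^*\|$ and write

$$z^{k+1}=(1-t_k)Sz^k+t_ku^k,\qquad u^k=h_k(z^k)+\frac{\theta_{k+1}}{t_k}(x^{k+1}-x^k).$$

Then $\|u^k-h(x^*)\|\le\zeta r_k+o(1)$. By (3.3),

$$r_{k+1}\le(1-(1-\zeta)t_k)r_k+t_k\big(\|h(x^*)-x^*\|+o(1)\big).$$

So $\{z^k\}$ and $\{u^k\}$ are bounded, and (3.5) follows. Consequently

$$r_{k+1}^2\le r_k^2-D(z^k,x^*)+O(t_k).$$

The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ with $b=t_k(h(x^*)-x^*)$, together with convexity of the squared norm, gives

$$r_{k+1}^2\le(1-(1-\zeta^2)t_k)r_k^2+t_k\big(2\langle h(x^*)-x^*,z^{k+1}-x^*\rangle+o(1)\big).$$

Suppose that $D(z^k,x^*)\to0$ along a subsequence. Since $E\gtrsim\sigma^3$, Lemma 3.2 gives $f(z^k)\to0$ and $z^k-Sz^k\to0$ along it. Its weak cluster points therefore lie in $\Gamma$, and $z^{k+1}-z^k\to0$ along it. As $x^*=P_\Gamma h(x^*)$, the last inner product has nonpositive upper limit along this subsequence. Lemma 2.1 gives $r_k\to0$. Finally, $x^k-z^k\to0$.

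In the plain case (3.5) is trivial. By (3.3), the sequence is Fejér monotone with respect to $\Gamma$ and $E\to0$, so $f(x^k)\to0$. Since $x^k\in C$ for $k\ge2$, (A3) and Lemma 2.2 give $d(x^k,\Gamma)\to0$. Fejér monotonicity gives $\|x^j-x^k\|\le2d(x^k,\Gamma)$ for $j\ge k$, so the sequence converges to a point of $\Gamma$. □

For the next three lemmas, fix $x^*\in\Gamma$ and assume (A1) and (A2). Let $J=\{i:c_i(x^*)=0\}$. The other $c_i$ are negative near $x^*$. For $i\in J$ put

$$a_i=\nabla c_i(x^*),\qquad \psi_i(x)=c_i(x)-\langle a_i,x-x^*\rangle\ge0,$$

and let $L>0$ be a common local Lipschitz constant of the gradients $\nabla c_i$. By convexity, a probability vector $\mu$ belongs to $\mathcal M$ exactly when it is supported in $J$ and $\sum\mu_ia_i=0$. In that case $\sum\mu_ic_i=\sum\mu_i\psi_i$.

Let $J_0$ be the union of the supports of the elements of $\mathcal M$, and let $J_1=J\setminus J_0$. If $\mathcal M\ne\emptyset$, averaging gives $\bar\mu\in\mathcal M$ with support $J_0$.

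**Lemma 3.4.** *There is $b\in H$ such that the following statements hold for $x,x'\in H$ and $z\in\Gamma$ sufficiently near $x^*$. Statement (i) holds for all $x\in H$.*

(i) $\psi_i(x)+|c_i(x)|\lesssim f(x)$ *for* $i\in J_0$.

(ii) $\psi_i(x')\le2\psi_i(x)+L\|x'-x\|^2$ *for* $i\in J_0$.

(iii) $\sum_{i\in J_0}s_i\|\nabla c_i(x)-a_i\|^2\le L\,D(x,z)$.

(iv) $\langle a_i,b\rangle=0$ *for* $i\in J_0$, $\ \langle\nabla c_i(x),b\rangle\le-1$ *for* $i\in J_1$, *and* $\langle b,Sx-Rx\rangle\ge\|Sx-Rx\|$.

*Proof.* (i) From $0\le\sum\bar\mu_j\psi_j=\sum\bar\mu_jc_j\le f$ we get $\bar\mu_i\psi_i\le f$ and $\bar\mu_ic_i\ge-f$. Also $c_i\le f$.

(ii) Lemma 2.4 gives $\|\nabla\psi_i(x)\|^2\le2L\psi_i(x)$. Hence

$$\psi_i(x')\le\psi_i(x)+\sqrt{2L\psi_i(x)}\,\|x'-x\|+\tfrac L2\|x'-x\|^2\le2\psi_i(x)+L\|x'-x\|^2 .$$

(iii) By (i), $\psi_i(z)=0$, so $z$ minimizes $\psi_i$ and $\nabla c_i(z)=a_i$. Lemma 2.4 gives $\ell_i(z)\le-\|\nabla c_i(x)-a_i\|^2/(2L)$. Now apply (3.3).

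(iv) Lemma 2.3 gives $b_0$ with $\langle a_i,b_0\rangle\le0$ on $J_0$ and $\langle a_i,b_0\rangle\le-1$ on $J_1$. Take $\hat x\in\Gamma_0\cap\operatorname{int}C$ and put $b_1=\hat x-x^*+\varepsilon b_0$. For small $\varepsilon,\eta>0$, the set $C$ contains the closed ball of radius $2\eta$ about $x^*+b_1$.

Since $\langle a_i,\hat x-x^*\rangle\le c_i(\hat x)\le0$, we have $\langle a_i,b_1\rangle<0$ on $J_1$ and $\langle a_i,b_1\rangle\le0$ on $J_0$. The latter inequalities are equalities because $\sum\bar\mu_ia_i=0$. If $\|x-x^*\|\le\eta$, then $\|Sx-x^*\|\le\eta$, so $C$ contains the ball of radius $\eta$ about $Sx+b_1$. As $Rx-Sx$ is normal to $C$ at $Sx$, we get $\langle b_1,Sx-Rx\rangle\ge\eta\|Sx-Rx\|$. Take for $b$ a large multiple of $b_1$. □

We measure the amplitude of the oscillation by the distance to the points that violate all constraints in $J_0$. For $\omega>0$, define

$$\Omega_\omega=\{w:\ c_i(w)\ge\omega\text{ for all }i\in J_0\},\qquad U_\omega(x)=\min\{d(x,\Omega_\omega),\sqrt\omega\},$$

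with $d(x,\emptyset)=\infty$. The function $U_\omega$ is $1$-Lipschitz.

**Lemma 3.5.** *Assume also (A3) and (A4). There is $m>0$ such that, for $x$ near $x^*$ and $0<\omega\le m\,d(x,\Gamma_0)^p$,*

$$\omega+U_\omega(x)\lesssim f(x).$$

*Proof.* Choose $m$ so that $\omega\le f(x)$ and $5\omega\le\sum\mu_ic_i(x)+g(x)$ for all $\mu\in\mathcal M$. Fix a small $\eta\in(0,1)$. The assertion is immediate if $J_0=\emptyset$ or $f(x)\ge\eta\sqrt\omega$.

Otherwise $g(x)\le\omega$, so $\sum\mu_i\psi_i(x)\ge4\omega$ for $\mu\in\mathcal M$. The numbers

$$\beta_i=c_i(x)-\tfrac12\psi_i(x)-2\omega,\qquad i\in J_0,$$

then satisfy $\sum\mu_i\beta_i\ge0$ for $\mu\in\mathcal M$. They also satisfy $|\beta_i|\lesssim f(x)$ by Lemma 3.4(i). Lemma 2.3 gives $y$ with $\langle a_i,y\rangle\le\beta_i$ and $\|y\|\lesssim f(x)<\eta\sqrt\omega$. By Lemma 3.4(ii),

$$\begin{aligned}c_i(x-y)&=c_i(x)-\psi_i(x)-\langle a_i,y\rangle+\psi_i(x-y)\\&\ge2\omega-\tfrac12\psi_i(x)+\psi_i(x-y)\ \ge\ 2\omega-\tfrac L2\|y\|^2\ \ge\ \omega,\end{aligned}$$

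provided $\eta$ is small enough. Thus $x-y\in\Omega_\omega$ and $U_\omega(x)\le\|y\|\lesssim f(x)$. □

The next lemma is the main estimate. It shows that a step with little progress toward $\Gamma$ must increase a Lipschitz potential.

**Lemma 3.6.** *Assume (A1)–(A4). There are a ball $V$ centered at $x^*$, a constant $K$, and $K$-Lipschitz functions $W_\omega:H\to\mathbb R$ such that*

$$\omega^{3/2}\le K\,D(x,z)+\sqrt\omega\,\big(W_\omega(Sx)-W_\omega(x)\big)\tag{3.6}$$

*whenever $x\in V$, $z\in\Gamma\cap V$ and $0<\omega\le m\,d(x,\Gamma_0)^p$.*

*Proof.* Take $V$ small enough that the preceding lemmas apply and $\omega\le1$. Write $U=U_\omega$, $\Delta=U(Rx)-U(x)$ and $s'=\sum_{i\in J_1}s_i$. By (3.1), (3.4) and Lemma 3.5,

$$\omega\lesssim\sigma\lesssim s,\qquad|\Delta|\le2\sigma,\qquad U(Rx)\le K_1\sigma .\tag{3.7}$$

We first prove that there are $\gamma>0$ and $K_2\ge1$ with

$$\Delta\ge\gamma(\omega+s\sqrt\omega)-K_2\Big(\frac E{\sqrt\omega}+s'\Big).\tag{3.8}$$

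If $s'\ge s/2$, this follows from (3.7). Assume that $s'<s/2$.

Whenever $U(Rx)<\sqrt\omega$, we can choose $w\in\Omega_\omega$ with $v=\|Rx-w\|$ arbitrarily close to $U(Rx)$. Put $u=\|x-w\|\ge U(x)$. Any lower bound on $v-u$ that is uniform in this choice is a lower bound on $\Delta$. We have $0<\|x-Rx\|\le u+v\lesssim\sigma$. Since $\sigma^2\le4\sqrt{g(x)}$, the point $w$ is near $x^*$.

For $i\in J_0$, Lemma 2.4 gives $\ell_i(w)\ge\omega-Lu^2/2$. For $i\in J_1$ with $s_i>0$, we have $\ell_i(w)\ge-\|A_i\|u$. Since $su^2\lesssim E$, (3.2) yields

$$v^2-u^2\ge s\omega-K_3(E+s'u).\tag{3.9}$$

Using $E\lesssim s\sigma^2$, fix $\eta\in(0,1/K_1)$ so small that $\sigma\le\eta\sqrt\omega$ implies $K_3E\le s\omega/2$.

*Case 1: $\sigma\le\eta\sqrt\omega$.* Then $U(Rx)<\sqrt\omega$. Dividing (3.9) by $u+v$ gives $\Delta+K_3s'\gtrsim s\omega/\sigma$. Moreover $s\omega/\sigma\gtrsim\omega+s\sqrt\omega$. This proves (3.8).

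*Case 2: $\sigma>\eta\sqrt\omega$.* By (3.4), $\omega\lesssim s\sqrt\omega\lesssim E/\sqrt\omega$. Also $E/\sigma\lesssim E/\sqrt\omega$. It is therefore enough to show that $-\Delta\lesssim E/\sigma+s'$. If $U(Rx)=\sqrt\omega$, then $\Delta\ge0$. If $E\ge2\sigma^2$, then $-\Delta\le2\sigma\le E/\sigma$. Otherwise (3.9) applies, and $u+v\ge\|x-Rx\|\ge\sigma$ by (3.1). Division gives $-\Delta\le K_3(E/\sigma+s')$. Thus (3.8) holds again.

Next we remove the term $s'$. With $D=D(x,z)$, Lemma 3.4(iii), (iv) and the Cauchy–Schwarz inequality give

$$\langle b,Rx-x\rangle\ge s'-\|b\|\sum_{i\in J_0}s_i\|\nabla c_i(x)-a_i\|\ge s'-\|b\|\sqrt{LsD}.$$

Define $W_\omega=\gamma^{-1}(U+K_2\langle b,\cdot\rangle)$. Its Lipschitz constant is bounded independently of $\omega$. Since $K_2\ge1$, Lemma 3.4(iv) gives $W_\omega(Sx)\ge W_\omega(Rx)$. Using (3.8) and $E\le D$, we obtain

$$W_\omega(Sx)-W_\omega(x)\ge\omega+s\sqrt\omega-\frac{K_2}{\gamma}\Big(\frac D{\sqrt\omega}+\|b\|\sqrt{LsD}\Big)\ge\omega-\frac{KD}{\sqrt\omega}.$$

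The last step uses $a\sqrt{sD}\le s\sqrt\omega+a^2D/(4\sqrt\omega)$. Multiplying by $\sqrt\omega$ gives (3.6). □

**Theorem 3.7.** *Assume (A1)–(A4). In both cases of Algorithm 3.1, and for all starting points,*

$$d(x^k,\Gamma)=O\Big(k^{-\frac2{3p-4}}+t_{\lceil k/2\rceil}^{\frac2{3p-2}}\Big).\tag{3.10}$$

*In the plain case, the limit $x^*$ satisfies $\|x^k-x^*\|=O(k^{-2/(3p-4)})$.*

*Proof.* Put $q=3p/2\ge3$ and $d_k=d(z^k,\Gamma)$. Apply Lemma 3.6 at the limit $x^*$ from Theorem 3.3, and choose $k_0$ with $z^k\in V$ for $k\ge k_0$.

*Claim.* There are $K_0\ge1$ and $\varepsilon_0>0$ with the following property. Suppose that

$$k\ge k_0,\qquad 0<r\le1,\qquad d_k\le r,\qquad t_k\le\varepsilon_0r^{q-1},$$

and put $n=\lceil K_0r^{2-q}\rceil$. Then $d_j\le2r$ for all $k\le j\le k+n$, and $d_j\le r/2$ for some $k<j\le k+n$.

Set $\varepsilon_0=1/(3K_0B)$, so that $(n+1)Bt_k\le r$. Let $z=P_\Gamma z^k$, which lies in $V$. By (3.3) and (3.5), $\|z^j-z\|\le2r$ for $k\le j\le k+n+1$. This proves the first assertion.

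Suppose that $d_j>r/2$ for all $k<j\le k+n$. For these $j$, (3.5) gives $d(z^j,C)\le Bt_k\le r/K_0$. If $K_0$ is large, Lemma 2.2 gives $d(z^j,\Gamma_0)\ge\beta r$, where $\beta>0$ is independent of $K_0$. We may therefore apply (3.6) with $\omega=m(\beta r)^p$ at all these points. Telescoping and (3.5) give

$$\sum_{j=k+1}^{k+n}D(z^j,z)\le4r^2+4rnBt_k\le8r^2,$$

$$\sum_{j=k+1}^{k+n}\big(W_\omega(Sz^j)-W_\omega(z^j)\big)\le K(4r+nBt_k)\le5Kr .$$

Since $p\ge2$, it follows that $n\omega^{3/2}\le8Kr^2+5Kr\sqrt\omega\lesssim r^2$. Thus $n\le K'r^{2-q}$ with $K'$ independent of $K_0$. Choosing $K_0>K'$ gives a contradiction and proves the claim.

Now put $l=\lceil k/2\rceil$ and

$$\bar r=(8K_0/k)^{1/(q-2)}+(t_l/\varepsilon_0)^{1/(q-1)} .$$

For large $k$ we have $l\ge k_0$, $d_l\le1/2$ and $\bar r\le1$. Let $i_0\ge0$ be the least integer with $d_l\le2^{i_0}\bar r$. Starting at index $l$, apply the claim successively with $r=2^i\bar r$ for $i=i_0,\dots,1$. The distance falls to at most $\bar r$ within

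$$\sum_{i\ge1}2K_0(2^i\bar r)^{2-q}\le2K_0\bar r^{\,2-q}\le k/4$$

steps. Repeated use of the claim with $r=\bar r$ then keeps it at most $2\bar r$. Hence $d_k\le2\bar r$. Since $\|x^k-z^k\|=O(t_k)$, this proves (3.10). In the plain case, $\|x^k-x^*\|\le2d(x^k,\Gamma)$. □

## 4 Derived Results

We first show that (A4) often follows from the ordinary error bound.

**Corollary 4.1.** *Assume (A1)–(A3). If $\mathcal M$ has at most one element, then (A4) and (3.10) hold. This applies when $N=2$ and the range of some $A_i$ meets $\operatorname{int}Q_i$.*

*Proof.* Condition (A4) is vacuous if $\mathcal M=\emptyset$. Let $\mathcal M=\{\bar\mu\}$, and let $x$ be near $x^*\in\Gamma$. Let $y$ be the orthogonal projection of $x-x^*$ onto $\operatorname{span}\{a_i:i\in J_0\}$. Since $\langle a_i,y\rangle=c_i(x)-\psi_i(x)$ on $J_0$, Lemma 3.4(i) gives $\|y\|\lesssim f(x)$.

Put $x'=x-y+Kf(x)b$. For a large constant $K$, Lemma 3.4(iv) gives $c_i(x')\le0$ on $J_1$. On $J_0$,

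$$c_i(x')=\psi_i(x')\le2\psi_i(x)+L\|x'-x\|^2\lesssim\sum_j\bar\mu_jc_j(x)+g(x).$$

Therefore (A3) and $p\ge2$ give

$$d(x,\Gamma_0)^p\lesssim f(x')+\|x-x'\|^p\lesssim\sum_j\bar\mu_jc_j(x)+g(x).$$

Finally, if $N=2$ and $\mathcal M$ has two distinct elements, then both indices lie in $J$ and $a_1=a_2=0$. Hence $c_1,c_2\ge0$ on $H$, and neither range meets the corresponding interior. □

Call $Q_i$ *strongly convex* if there is $\gamma>0$ with $\langle\nabla\delta_i(y),y'-y\rangle\le-\gamma\|y'-y\|^2$ for all $y\in\partial Q_i$ and $y'\in Q_i$. Balls and nondegenerate ellipsoids are examples.

**Corollary 4.2.** *Assume (A1) and (A2). Suppose that each $Q_i$ is strongly convex and each $A_i$ is bounded below. Then, for any $N$, Algorithm 3.1 satisfies*

$$d(x^k,\Gamma)=O\big(k^{-1}+t_{\lceil k/2\rceil}^{1/2}\big).$$

*Proof.* We verify (A3) and (A4) with $p=2$. Fix $x^*\in\Gamma$. If $\mathcal M=\emptyset$, Lemma 3.4(iv) shows that all $c_i$ are negative at $\hat x=x^*+\varepsilon b$ for small $\varepsilon>0$. Moving from $x$ toward $\hat x$ and using convexity gives $d(x,\Gamma_0)\lesssim f(x)$ on bounded sets, which suffices.

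Otherwise let $i\in J_0$, and let $n=\nabla\delta_i(A_ix^*)$, a unit vector. Put $y'=P_{Q_i}A_ix$ if $c_i(x)>0$, and $y'=A_ix-c_i(x)n$ otherwise. In both cases

$$y'\in Q_i,\qquad\|y'-A_ix\|=|c_i(x)|,\qquad\langle n,y'-A_ix^*\rangle\ge-\psi_i(x).$$

Strong convexity gives $\gamma\|y'-A_ix^*\|^2\le\psi_i(x)$. With Lemma 3.4(i), we obtain

$$\|x-x^*\|^2\lesssim\psi_i(x)+c_i(x)^2\lesssim\psi_i(x)+g(x).$$

Averaging with weights $\mu\in\mathcal M$ gives (A4). Since $\psi_i+g\lesssim f$ on bounded sets, (A3) also holds. □

The step (1.4) also retains the finite termination property associated with reflections [14].

**Corollary 4.3.** *Assume (A1), let $C=H$, and suppose that some point is mapped by each $A_i$ into $\operatorname{int}Q_i$. In the plain case, Algorithm 3.1 reaches $\Gamma$ in finitely many steps.*

*Proof.* Here $\mathcal M=\emptyset$, and (A3) holds as in the preceding proof. So $x^k\to x^*\in\Gamma$. For large $k$, Lemma 3.4(iv) gives $s(x^k)\le\langle b,x^{k+1}-x^k\rangle$. Thus $\sum_k s(x^k)<\infty$ and $\sigma(x^k)\lesssim s(x^k)\lesssim\|x^k-x^*\|$. By (3.2), (3.4) and Lemma 2.4,

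$$\|x^{k+1}-x^*\|^2\ge(1-Ks(x^k))\|x^k-x^*\|^2$$

for large $k$. A tail of the product of these factors is positive. This is compatible with $x^k\to x^*$ only if $x^k=x^*$ eventually. □

## 5 Examples and Lower Bounds

**Example 5.1.** Let $p\ge2$, $\phi(\xi)=|\xi|^p/(4p^2)$ and $G(u)=u_1+u_2^2+\phi(u_3)$. Take $C=H=\mathbb R^2$ and

$$Q_1=Q_2=\{u\in\mathbb R^3:G(u)\le0\},\qquad A_1(y,\xi)=(y,y,\xi),\qquad A_2(y,\xi)=(-y,-y,\xi).$$

Conditions (A1) and (A2) hold. On bounded sets, $|y|+\phi(\xi)\le\max_iG(A_ix)\lesssim f(x)$. Thus $\Gamma=\{0\}$ and (A3) holds. Corollary 4.1 gives (A4).

We run (1.3) on this problem with $\theta_k=0$ and $h_k\equiv(0,\xi_0)$.

**Theorem 5.2.** *In Example 5.1, consider either of the following settings.*

(a) *The step is (1.2) with a constant factor $\rho\in(0,4)$, and $q=2p$.*

(b) *The step is (1.4), or it is (1.2) with arbitrary, possibly adaptive, factors in $[\underline\rho,4]$ for a fixed $\underline\rho\in(2,4)$. Here $q=3p/2$.*

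*There are $\xi_0,\bar t>0$ such that, for every nonincreasing sequence $\{t_k\}\subset[0,\bar t\,]$, some starting point gives*

$$d(x^k,\Gamma)\gtrsim k^{-1/(q-2)}+t_k^{1/(q-1)}.$$

*In (b), the starting point does not depend on the choice of factors.*

*Proof.* We start at a point with $\xi=\xi_0$ and abbreviate $\phi=\phi(\xi)$. All $o(\cdot)$ terms are uniform as $\xi_0,\bar t\to0$. Write the result of a gradient step as $(-\tilde y,\tilde\xi)$, and put $\alpha=\rho_k/2$. By symmetry we may reverse the sign of $y$ after every iteration. With $t=t_k$, the next point is then

$$y^+=(1-t)\tilde y,\qquad \xi^+=t\xi_0+(1-t)\tilde\xi .$$

*Step 1: expansions.* Let $0<\xi\le\xi_0$ and $0<y\le2\sqrt\phi$. If $u=A_ix\notin Q_i$, write $u=\bar u+\lambda\nabla G(\bar u)$, where $\bar u=P_{Q_i}u$ and $\lambda>0$. Then $\bar u_2=u_2/(1+2\lambda)$ and $0<\bar u_3\le\xi$. Convexity gives

$$\lambda\|\nabla G(\bar u)\|^2\le G(u)\le\lambda\langle\nabla G(u),\nabla G(\bar u)\rangle .$$

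Both coefficients of $\lambda$ are $1+O(\phi)$. In particular $\lambda=O(\sqrt\phi)$. So, wherever $c_i>0$,

$$c_i=(\pm y+y^2+\phi)(1+O(\phi)),\quad\partial_yc_i=\pm1+2y+O(\phi),\quad0\le\partial_\xi c_i\le\phi'(\xi),\tag{5.1}$$

with the upper signs for $i=1$.

*Step 2: the second coordinate.* Suppose that the steps taken so far satisfy

$$0\le\xi-\tilde\xi\le K\xi^{q-1},\tag{5.2}$$

where $K$ is independent of $\xi_0$. Put $v=\xi/\xi_0$ and $\chi(v)=v-v^{q-1}/q$. The function $\chi$ is increasing on $[0,1]$. For small $\xi_0$,

$$1\ge v^+\ge t+(1-t)\chi(v)\ge\chi(v)>0 .$$

It follows that $v_{k+1}^{2-q}-v_k^{2-q}$ is bounded above, so $v_k\gtrsim k^{-1/(q-2)}$. Also, if $v\ge\underline v:=t^{1/(q-1)}$, then for small $\bar t$,

$$v^+\ge\underline v+t(1-\underline v-1/q)\ge\underline v .$$

By induction, $v_k\ge t_k^{1/(q-1)}$. This implies $t\xi_0/\xi\le\sqrt t$, and hence

$$\phi(\xi^+)=\phi(\xi)(1+o(1)).\tag{5.3}$$

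It remains to keep the trajectory in a region where (5.2) holds.

*Step 3: setting (b).* For the step (1.4), take $\underline\rho=3$. Fix $1<\beta<\underline\rho/2$ and consider the region $\beta\phi\le y\le2\sqrt\phi$. There $c_2\le0$, so $\|\nabla g\|^2\asymp g$, and the factor of (1.4) is $4-o(1)\ge3$. The displacement is $\alpha c_1\nabla c_1/\|\nabla c_1\|^2$. By (5.1),

$$\tilde y=(\alpha-1)y+\alpha(\phi-y^2)+o(\phi),\qquad0\le\xi-\tilde\xi\le5\sqrt\phi\,\phi'(\xi).$$

This gives (5.2) with $q=3p/2$. It also gives $\tilde y\ge(\underline\rho/2+o(1))\phi$, so $y^+\ge\beta\phi(\xi^+)$ by (5.3).

For the upper boundary of the region,

$$\tilde y\le y+2(\phi-y^2)+o(\phi)\le2\sqrt\phi-6\phi+o(\phi).$$

On $(0,1]$ we have $(\sqrt\phi)'\le1/4$, hence $\phi'\le\sqrt\phi/2$. Therefore

$$2\sqrt{\phi(\xi^+)}\ge2\sqrt{\phi(\tilde\xi)}\ge2\sqrt\phi-\tfrac54\phi\ge\tilde y\ge y^+ .$$

The region is invariant, which proves (b).

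*Step 4: setting (a).* Let $\nu=y/\phi$ range over a fixed compact interval $T\subset(0,\infty)$. By (5.1),

$$2g=\phi^2\big((1+\nu)^2+\max\{1-\nu,0\}^2+o(1)\big),$$

$$\partial_yg=\phi\big(1+\nu-\max\{1-\nu,0\}+o(1)\big),\qquad0\le\partial_\xi g\lesssim\phi\phi' .$$

The step size is bounded, so (5.2) holds with $q=2p$. With (5.3), the next ratio is $F(\nu)+o(1)$, where

$$F(\nu)=(\alpha-1)\nu+\frac{\alpha}{\min\{\nu,1\}} .$$

If $1\le\alpha<2$, take $T=[1/2,Z]$ with $Z>2\alpha/(2-\alpha)$. Then $F(T)\subset\operatorname{int}T$, so every trajectory whose ratio starts in $T$ stays there.

If $0<\alpha<1$, then $\nu_*=\sqrt{\alpha/(2-\alpha)}<1$ is a fixed point of $F$ with $F'(\nu_*)=2\alpha-3<-1$. Take a small interval $T$ centered at $\nu_*$ whose endpoints are mapped strictly to opposite sides of $T$. This property survives the $o(1)$ errors. The intermediate value theorem then gives, inductively, nested compact intervals $T_k$ of initial ratios on which $\nu_1,\dots,\nu_k\in T$ and $\nu_k$ takes every value in $T$. A point of $\bigcap_kT_k$ gives a trajectory whose ratio stays in $T$ forever. □

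The last example shows that neither (A4) nor the damping term in (1.4) can simply be omitted.

**Example 5.3.** Let $C=H=\mathbb R^2$ and $Q_1=Q_2=(-\infty,0]$, with $A_1(y,\xi)=y$ and $A_2(y,\xi)=-y$. Let $Q_3$ be the closed unit disc centered at $(1,0)$, with $A_3(y,\xi)=(0,\xi)$. Then

$$g=\tfrac12\big(y^2+\varphi(\xi)^2\big),\qquad \varphi(\xi)=\sqrt{1+\xi^2}-1,$$

and (A1)–(A3) hold with $p=2$. With $\rho_k\equiv4$, the plain iteration started at $(y,0)\ne0$ alternates between $(\pm y,0)$.

Now use (1.4) in the plain case, starting near the origin with $\xi>0$ and $|y|\ge\varphi(\xi)$. The iterates stay near the origin by (3.3). In this region, $\tau=2(1+\varphi^2/y^2)(1+o(1))$. Hence $3/2\le\tau\le5$, and $\tau\ge2$ if $|y|\le2\varphi$. It follows that $|y^+|=(\tau-1)|y|\ge\varphi(\xi)$ and $\xi-3\xi^3\le\xi^+\le\xi$. The region is invariant and $\xi_k\gtrsim k^{-1/2}$, so (3.10) fails.

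## 6 Conclusions

Under (A1)–(A4), a self-adaptive factor that is allowed to approach $4$ gives a better worst-case order than every constant factor, with or without viscosity. The exponents of the step (1.4) are optimal among factors in $[\underline\rho,4]$ with $\underline\rho>2$. These estimates are asymptotic, and they concern the distance to the solution set. We do not claim faster decay of the residual $g$. The best order for rules that mix factors below and above $2$, and for problems in which the projected set $C$ takes part in the tangency, is not determined here.
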